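# Instance-Optimal Regret for Adversarial Stochastic Shortest Path

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider adversarial Stochastic Shortest Path (SSP) with known transitions and full-information feedback. Existing guarantees are optimal for the hardest MDP and for one prescribed class of costs, such as bounded or sparse costs. We give one polynomial-time algorithm that competes with the minimax regret of the *given* MDP, simultaneously for *every* sign-symmetric class of costs, without being told the class. Up to logarithms and an additive term, it loses a factor $\sqrt R$, where $R-1$ is the largest expected number of transitions in an episode that miss their most likely outcome. For deterministic shortest paths, and for decision sets described by dynamic programs, it is therefore optimal up to logarithms. We prove that the factor $\sqrt R$ is necessary for every algorithm, using an MDP that runs an interactive proof. Finally, for non-negative sparse costs we give an explicit instance-dependent bound, which is tight whenever each action has a twin.

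## 1 Introduction

In an SSP problem, a learner repeatedly travels from a start state to a goal while an adversary changes the costs between episodes. With known transitions, the worst-case regret after $K$ episodes is $\tilde\Theta(\sqrt{DT_\star K})$, where $D$ is the diameter and $T_\star$ is the hitting time of the best policy [2, 3]. Johnson, Rumi, Pike-Burke and Rebeschini [1] asked how much is gained when at most $M$ state-action pairs carry a cost. They designed a regularizer for this case and proved that, on the hardest MDP, the gain is only logarithmic. They left open which MDPs allow a polynomial gain.

Simple examples show how much is at stake. Take $M=1$. On a network of disjoint roads of length $T$, the worst-case bound is $T\sqrt K$, but regret $\tilde O(\sqrt K)$ is possible. If the learner makes one decision in a uniformly random one of $S$ states, regret $\tilde O(\sqrt{K/S})$ is possible. Sparsity is also just one kind of structure: costs may be group-sparse, low-dimensional, smooth along the network, or bounded along each route. Designing a regularizer for each MDP and each structure is impractical, so we ask:

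*Can one efficient algorithm attain the best possible regret on every MDP and for every cost structure?*

We answer this for all classes of costs that are closed under a change of sign. The answer depends on how random the transitions are. Call a transition a *slip* if it misses its most likely outcome, and let $R-1$ be the largest expected number of slips in an episode.

**Up to logarithms, the price of adapting to all such classes at once is at most $\sqrt R$. This is attained in polynomial time, and no algorithm has a better dependence on $R$.**

### 1.1 Contributions

- We give an efficient algorithm whose regret is at most $\tilde O(\sqrt R)$ times the minimax regret of the instance, plus an additive term, for every symmetric class (Theorem 4.1). The benchmark learner knows the class and has unlimited computation.
- The ratio is polylogarithmic for deterministic transitions, and for every decision set generated by a dynamic program (Corollary 4.7).
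- We prove a matching lower bound on the ratio (Theorem 3.1). In the same MDP, sparse adversarial costs are harder than sparse i.i.d. costs by a factor $\tilde\Omega(\sqrt R)$.
- For the non-negative sparse costs of [1], we give an explicit bound that is tight up to a logarithm and an additive term on every MDP with twin actions (Theorem 5.1).

**Technical contributions:** We run mirror descent on the suboptimality gaps of each episode. A stopping argument shows that whenever these gaps are large, a non-adaptive adversary can force large regret. We then rewrite any SSP exactly as one with hitting time $\tilde O(R)$, by a binary search for the next slip. For the lower bound, we embed a binary tree of depth $n$ in an MDP of quasi-polynomial size.

### 1.2 Related works

**Adversarial SSP** was introduced in [2], and its worst-case rate was found in [3]. Small-loss and other data-dependent bounds for adversarial MDPs appear in [5, 6]. Sparse costs were studied for experts in [4] and for SSP in [1]. These works do not compare the regret with the minimax value of the given MDP.

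**Optimal algorithms for a given geometry.** Mirror descent with a suitable regularizer is nearly optimal for any symmetric decision set and cost class [7]. Such a regularizer can be computed when the class is known, in time exponential in the dimension [8]. Foster, Rakhlin and Sridharan [9] obtain bounds in terms of Rademacher complexity for unit balls of UMD norms. Levy and Duchi [10] prove optimality of adaptive gradient methods on orthosymmetric, quadratically convex sets.

**Online shortest paths and dynamic programs** were studied in [11, 12, 13]. The closest result is that of Fan et al. [14]: Hedge is nearly optimal on every subset of the hypercube, for the one class of costs whose total on each decision is bounded by one.

**Borrowed tools.** Weighted entropy with a second-order correction comes from [3, 15, 16], and we claim no novelty for Lemma 4.2. Shifting costs by a value function is due to [17] and was used for online MDPs in [18]. Midpoint recursion is due to Savitch [19]. The lower bound combines Littlestone's tree adversary [20] with the technique for merging two claims about a low-degree polynomial used in interactive proofs [21].

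## 2 Preliminaries

### 2.1 Problem setting

An SSP $\mathcal M$ has $S$ states, a start state $s_0$, a separate goal $g$ and a known transition kernel $P$. Action sets may depend on the state. We write $\Gamma$ for the set of state-action pairs and $N=|\Gamma|$. Unreachable states are deleted. An episode visits pairs $x^t=(s^t,a^t)$ for $t=1,\dots,I$.

We assume that $\mathbb E[I]\le T$ for every policy and every initial state. This covers loop-free and discounted problems. Any other SSP takes this form if we add a step counter and force the fastest policy after a deadline. The learner and the comparator then both obey the deadline, and the costs ignore the counter.

- The **cost-to-go** $J_c^\pi(s)$ is the expected total cost of policy $\pi$ from $s$. It is zero at $g$.
- The **occupancy measure** $q_\pi(x)$ is the expected number of visits to $x$ from $s_0$.
- The **slip number** is
$$R=1+\max_{s,\pi}\mathbb E_\pi\Big[\sum_{t\le I}\big(1-\max_{s'}P(s'|x^t)\big)\,\Big|\,s^1=s\Big].$$
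Deterministic problems have $R=1$. If every action has its intended effect with probability at least $1-\epsilon$, then $R\le1+\epsilon T$.
- A **class** is a non-empty set $\mathcal C\subseteq[-1,1]^\Gamma$. It is **symmetric** if $\mathcal C=-\mathcal C$. The class $\mathcal C_M$ consists of all costs with at most $M$ non-zero entries.

If all episodes have the same length, adding a constant to every cost leaves the regret unchanged. In that case $\mathcal C_M$ models unit travel times of which at most $M$ are perturbed.

Throughout, $K\ge2$ and $L=\log(8NKT)$. The notation $\tilde O$ hides powers of $L$.

### 2.2 The minimax regret of an instance

The occupancy measures of all policies, including history-dependent ones, form the polytope
$$\Delta=\Big\{q\ge0:\ \sum_aq(s,a)-\sum_xP(s|x)q(x)=\mathbb I\{s=s_0\}\ \text{ for all }s\Big\}.$$
Its vertices come from deterministic stationary policies, and each $q\in\Delta$ is realized by $\pi(a|s)\propto q(s,a)$ [22].

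In episode $k$, the learner plays $q_k\in\Delta$ and afterwards observes $c_k$. We define
$$\mathrm{Reg}_K=\max_{q\in\Delta}\sum_{k=1}^K\langle q_k-q,c_k\rangle,\qquad \mathrm{Val}_K(\mathcal C)=\inf_{\text{learner}}\ \sup_{c_1,\dots,c_K\in\mathcal C}\mathbb E[\mathrm{Reg}_K].$$
With independent uniform signs $\xi_k$, the Rademacher complexity is
$$\mathrm{Rad}_K(\mathcal C)=\sup_{c_1,\dots,c_K\in\mathcal C}\mathbb E\max_{q\in\Delta}\sum_{k=1}^K\xi_k\langle q,c_k\rangle.$$
It is non-decreasing in $K$ by Jensen's inequality. Against the costs $-\xi_kc_k$, every learner has expected cost zero. Hence
$$\mathrm{Rad}_K(\mathcal C)\le\mathrm{Val}_K(\mathcal C)\qquad\text{for symmetric }\mathcal C.\tag{1}$$

We use three standard facts. A sum $Z$ of $m$ independent uniform signs satisfies $\mathbb E[Z_+]\ge\sqrt{m/8}$ [23]. For a finite set $V\subset\mathbb R^K$,
$$\mathbb E\max_{v\in V}\langle\xi,v\rangle\le\max_{v\in V}\|v\|_2\sqrt{2\log|V|}.\tag{2}$$
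Hedge with $m$ experts and costs in $[-1,1]$ has regret at most $\sqrt{2K\log m}$. The last two facts are in [24].

## 3 Failure of adaptation under random transitions

We begin with a limit on what any learner can achieve.

**Theorem 3.1.** *For all $K\ge n\ge2$, there is an SSP with episodes of length $n+1$, slip number $R\le n+1$ and $\log N=O(\log n\log K)$, together with a level $M\le\sqrt N$ and symmetric classes $\mathcal C^w\subseteq\mathcal C_M$ indexed by $w\in\{0,1\}^n$, such that:*

*(a) every learner has $\mathbb E[\mathrm{Reg}_K]\ge\frac14\sqrt{nK}-1$ on some sequence from some $\mathcal C^w$;*

*(b) $\mathrm{Val}_K(\mathcal C^w)\le\sqrt{2K\log(n+1)}+1$ for every $w$;*

*(c) $\mathrm{Rad}_K(\mathcal C_M)\le\sqrt{8K\log(K+1)}+1$.*

By (a) and (b), a learner that does not know the class loses a factor $\Omega(\sqrt{n/\log n})$.

Part (c) limits the usual method for proving lower bounds. By symmetrization, i.i.d. costs from a known distribution on $\mathcal C_M$ force regret at most $2\,\mathrm{Rad}_K(\mathcal C_M)$. On this MDP, such constructions miss the sparse minimax regret by a factor $\Omega(\sqrt{n/\log K})$.

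**Proof intuition:** On a binary tree of depth $n$, an adversary can spend $K/n$ episodes making one decision look random, then descend into whichever subtree won. This forces regret of order $\sqrt{nK}$. An adversary that fixes its locations in advance gets only $\tilde O(\sqrt K)$, because paths that separate never meet again. However, the tree has $2^n$ states, so this gap is only logarithmic in $N$.

We replace the path so far by a short fingerprint: the value of a low-degree polynomial at a random point. The policy updates the fingerprint itself, and fresh randomness then keeps different fingerprints different. Separated paths still almost never meet, although the MDP is now small. Appendix A gives the proof.

## 4 The benefits of structure

Our main result matches this lower bound.

**Theorem 4.1.** *There is a learner that takes only $\mathcal M$ and $K$ as input, runs in time $\mathrm{poly}(N,T,\log K)$ per episode, and satisfies*
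$$\mathrm{Reg}_K\le O\big(\sqrt R\,L^{9/2}\,\mathrm{Rad}_K(\mathcal C)+RTL^3\big)$$
*for every class $\mathcal C$ and every sequence from $\mathcal C$. In particular, for every symmetric class,*
$$\mathrm{Reg}_K\le\tilde O\big(\sqrt R\,\mathrm{Val}_K(\mathcal C)+RT\big).$$

Taking $K=n^5$ in Theorem 3.1 shows that the exponent of $R$ cannot be lowered.

We first prove the bound with $T$ in place of $R$. For a cost $c$, let $\underline J_c(s)$ and $\overline J_c(s)$ be the minimum and maximum of $J^\pi_c(s)$ over policies. Define the **stake** and the **gap** by
$$\rho_c(s)=\overline J_c(s)-\underline J_c(s),\qquad z_c(s,a)=c(s,a)+\sum_{s'}P(s'|s,a)\underline J_c(s')-\underline J_c(s).$$
The Bellman equations and a telescoping sum give
$$0\le z_c(s,a)\le\rho_c(s),\qquad J^\pi_{z_c}(s)=J_c^\pi(s)-\underline J_c(s)\le\rho_c(s).\tag{3}$$
In particular, replacing each $c_k$ by $z_{c_k}$ does not change the regret. In Lemmas 4.2–4.4, costs may be arbitrary real vectors whose stakes are at most a known number $B$.

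Set $J=\lceil\log_2(2K)\rceil$ and $\eta_j=2^{-j}/B$. We keep $J$ copies of each pair, one for each step size:
$$\mathcal U=\Big\{u\in\mathbb R_{\ge0}^{\Gamma\times[J]}:\sum_ju(\cdot,j)\in\Delta\Big\},\qquad \mathsf D(u,v)=\sum_{x,j}\frac1{\eta_j}\Big(u\log\frac uv-u+v\Big)(x,j).$$

> **Algorithm 1 (mirror descent on gaps).** Set $v_1\equiv1/(8NK)$. For $k=1,\dots,K$:
> 1. Compute $u_k=\arg\min_{u\in\mathcal U}\mathsf D(u,v_k)$ and play $q_k=\sum_ju_k(\cdot,j)$.
> 2. Observe $c_k$ and compute $z_k=z_{c_k}$.
> 3. Set $v_{k+1}(x,j)=u_k(x,j)\exp\big(-\eta_jz_k(x)-\eta_j^2z_k(x)^2\big)$.

Each episode requires one linear program and one entropy projection. As in [1, 2, 3], we treat the projection as exact.

**Lemma 4.2.** *For any $z_1,\dots,z_K\in[0,B]^\Gamma$, let $\sigma(x)=(\sum_kz_k(x)^2)^{1/2}$. Steps 1 and 3 guarantee, for all $q\in\Delta$,*
$$\sum_k\langle q_k-q,z_k\rangle\le3\sqrt L\,\langle q,\sigma\rangle+3TBL.$$

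The proof is in Appendix B. The main work is to compare $\langle q,\sigma\rangle$ with the Rademacher complexity.

Given $c_1,\dots,c_K$ and a trajectory, let $U_k=\max_{t\le I}\rho_{c_k}(s^t)$ be the largest stake of $c_k$ along it. Define
$$W_K(\mathcal C)=\sup_{c_1,\dots,c_K\in\mathcal C}\ \max_\pi\ \mathbb E_\pi\Big[\Big(\sum_kU_k^2\Big)^{1/2}\Big],$$
where $\pi$ ranges over deterministic stationary policies. We use the scales $\Lambda=\{B2^{-i}:0\le i\le\lceil\log_2K\rceil\}$. Note that $|\Lambda|\le K$ and $\min\Lambda\le B/K$.

**Lemma 4.3.** *On every sequence from $\mathcal C$, Algorithm 1 has $\mathrm{Reg}_K\le O\big(L^2(\sqrt T\,W_K(\mathcal C)+TB)\big)$.*

*Proof.* Fix a deterministic stationary comparator $\pi$. Suppose that $Y=\sum_{t\le I}y(x^t)$, where $0\le y\le\lambda$ and $\mathbb E_\pi Y\le\lambda$ from every initial state. The partial sums exceed $2\lambda$ with probability at most $1/2$, and they are at most $3\lambda$ when they first do so. The strong Markov property gives
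$$\mathbb P(Y>3h\lambda)\le2^{-h}\qquad\text{for all integers }h\ge1.\tag{4}$$

This applies to $I$ with $\lambda=T$. It also applies to
$$G_k^\lambda=\sum_{t\le I}z_k(x^t)\,\mathbb I\{\rho_{c_k}(s^t)\le\lambda\}.$$
Indeed, by (3) each term is at most $\lambda$. Nothing accumulates before the first state with stake at most $\lambda$, and the expected sum of all gaps from that state onward is at most $\lambda$.

Take $h=\lceil3\log_2K\rceil$. Let $E$ be the event that $I\le3hT$ and that $G_k^\lambda\le3h\lambda$ for all $k$ and all $\lambda\in\Lambda$. By (4), $\mathbb P(E^c)\le(K^2+1)K^{-3}\le2/K$.

On $E$, choosing the smallest $\lambda\in\Lambda$ with $\lambda\ge U_k$ gives
$$G_k:=\sum_{t\le I}z_k(x^t)=G_k^\lambda\le3h(2U_k+B/K).$$
Since gaps are non-negative, $\sum_tz_k(x^t)^2\le G_k^2$. By Cauchy–Schwarz, on $E$,
$$\sum_{t\le I}\sigma(x^t)\le\sqrt I\,\Big(\sum_kG_k^2\Big)^{1/2}\le(3h)^{3/2}\sqrt T\,\big(2\|U\|_2+B\big).$$

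For the complement, use $\sigma\le B\sqrt K$ and $\mathbb E[I^2]\le2\,\mathbb E\sum_{t\le I}(I-t+1)\le2T^2$. The contribution of $E^c$ to the expectation is at most $B\sqrt K\sqrt{2T^2\cdot2/K}=2TB$. Therefore
$$\langle q_\pi,\sigma\rangle\le(3h)^{3/2}\sqrt T\,\big(2W_K(\mathcal C)+B\big)+2TB.$$
Lemma 4.2 completes the proof. ∎

**Lemma 4.4.** *For every class, $W_K(\mathcal C)\le26|\Lambda|^2\,\mathrm{Rad}_K(\mathcal C)+B$.*

*Proof.* Fix $c_1,\dots,c_K$ and $\pi$, and let $n_\lambda=|\{k:U_k\ge\lambda\}|$. We claim that for every $\lambda>0$ and every integer $1\le m\le K$,
$$\lambda\sqrt m\ \mathbb P_\pi(n_\lambda\ge m)\le9\,\mathrm{Rad}_K(\mathcal C).\tag{5}$$

Draw $\ell=\lfloor K/m\rfloor$ indices independently and uniformly from $[K]$. Given a trajectory with $n_\lambda\ge m$, some drawn index has $U_k\ge\lambda$ with probability at least $1-(1-m/K)^\ell\ge1-e^{-1/2}>1/3$. So there are fixed indices $k_1,\dots,k_\ell$ with
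$$\mathbb P_\pi\big(\max_iU_{k_i}\ge\lambda\big)\ge\tfrac13\,\mathbb P_\pi(n_\lambda\ge m).$$

Form a sequence by repeating each $c_{k_i}$ exactly $m$ times. Its randomly signed sum is $\sum_iZ_ic_{k_i}$, where the $Z_i$ are independent sums of $m$ signs. Consider the following policy, which depends on the signs.

- Follow $\pi$ until the first state $s$ at which $\rho_{c_{k_i}}(s)\ge\lambda$ for some $i$. Take the smallest such $i$.
- From there, maximize the expected total of $c_{k_i}$ if $Z_i>0$, and minimize it otherwise.

The trajectory up to the switch and the index $i$ are independent of the signs. After the switch, the policy uses only $Z_i$. Hence everything collected before the switch has mean zero, and so does every later term with index $i'\ne i$. Given a switch at $s$ with index $i$, the remaining term has mean
$$\mathbb E[(Z_i)_+]\,\big(\overline J_{c_{k_i}}(s)-\underline J_{c_{k_i}}(s)\big)\ge\lambda\sqrt{m/8}.$$
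The occupancy measure of this policy lies in $\Delta$. Since $\ell m\le K$ and $3\sqrt8<9$, this proves (5).

Now group the $U_k$ by the interval $[\lambda,2\lambda)$ containing them. With $m$ ranging over the powers of two up to $K$,
$$\|U\|_2\le B+\sum_{\lambda\in\Lambda}2\lambda\sqrt{n_\lambda}\le B+\sum_{\lambda\in\Lambda}\sum_m2\lambda\sqrt{2m}\ \mathbb I\{n_\lambda\ge m\}.$$
Take expectations and apply (5) to each of the at most $|\Lambda|^2$ terms. ∎

Together, the two lemmas show that Algorithm 1 satisfies
$$\mathrm{Reg}_K\le O\big(\sqrt T\,L^4\,\mathrm{Rad}_K(\mathcal C)+TBL^2\big).\tag{6}$$

**Remark 4.5.** For a symmetric class, the lemmas place $\mathrm{Val}_K$ between $W_K$ and $\sqrt T\,W_K$, up to logarithms and an additive $\tilde O(T^2)$. For a unit cost on one pair, the stake at $s$ is the difference between the largest and smallest expected number of visits to that pair from $s$. So when $T$ is small, sparsity helps polynomially exactly when the stakes of sparse costs stay small along typical trajectories, as measured by $W_K(\mathcal C_M)$.

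### 4.1 From the hitting time to the slip number

The next lemma shortens episodes without changing the learning problem.

**Lemma 4.6.** *In time $\mathrm{poly}(N,T)$ one can construct an SSP $\mathcal M'$, with occupancy polytope $\Delta'$, and a linear map $\Phi$ such that:*

*(i) $\Phi\Delta'=\Delta$;*

*(ii) all expected hitting times in $\mathcal M'$ are $O(R\log(2T))$;*

*(iii) for $c\in[-1,1]^\Gamma$, all stakes of $\Phi^\top c$ in $\mathcal M'$ are at most $10T$.*

In $\mathcal M'$, the policy announces where it would be after a long stretch with no slip. If the stretch contains a slip, the policy announces its midpoint, and chance selects the half containing the first slip. This repeats until a single step remains. Appendix C gives the construction.

*Proof of Theorem 4.1.* Run Algorithm 1 on $\mathcal M'$ with costs $\Phi^\top c_k$ and $B=10T$. When it outputs $q_k'$, play $\Phi q_k'$ in $\mathcal M$. By (i), the regret and the Rademacher complexity are the same in both problems. The logarithmic factor of $\mathcal M'$ is $O(L)$, and its hitting time is $O(RL)$ by (ii). Now apply (6), and then (1). ∎

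### 4.2 Dynamic programs

A monotone arithmetic circuit builds a polynomial from variables and positive constants using sums and products. Let $X\subset\mathbb N^n$ be the set of exponent vectors of its monomials. Reading the two operations as $\min$ and $+$ turns the circuit into a dynamic program for linear optimization over $X$. Paths, parse trees, binary search trees, knapsack solutions with polynomial capacity, and pure strategies in perfect-recall extensive-form games all arise in this way.

**Corollary 4.7.** *Let $X$ be given by a monotone circuit of size $\mathsf s$ and degree $d$. There is a polynomial-time algorithm for online linear optimization over $X$ whose expected regret, for every symmetric class $\mathcal C\subseteq[-1,1]^n$, is at most*
$$\mathrm{polylog}(\mathsf s,d,K)\cdot\big(\mathrm{Val}_K(\mathcal C)+d\big),$$
*where $\mathrm{Val}_K$ is the minimax regret over $X$.*

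The proof is in Appendix D.

## 5 Non-negative cost setting

The class studied in [1] is $\mathcal C_M^+=\mathcal C_M\cap[0,1]^\Gamma$, for an integer $M\ge1$. The first bound of Theorem 4.1 applies to it. However, this class is not symmetric, and its minimax regret can be smaller than its Rademacher complexity. Define
$$\kappa_M=\max\Big\{\sum_xq(x)\sqrt{m(x)}\ :\ m\in[0,1]^\Gamma,\ \|m\|_1\le M,\ q\in\arg\min_{q'\in\Delta}\langle q',m\rangle\Big\}.$$
Call two distinct actions at a state *twins* if they have the same transition law, like two lanes of one road.

**Theorem 5.1.** *On every SSP, a polynomial-time learner that does not know $M$ guarantees $\mathrm{Reg}_K\le3\kappa_M\sqrt{KL}+3TL$ on $\mathcal C_M^+$. If every action has a twin, then*
$$\mathrm{Val}_K(\mathcal C_M^+)\ge\tfrac16\kappa_M\sqrt K-T.$$

The proof is in Appendix E. For $A\ge M$ experts, $\kappa_M=\sqrt{M/A}$, which is the polynomial gain found in [4]. For every SSP, Cauchy–Schwarz gives $\kappa_M\le\sqrt{DT}$, the worst-case rate. Under the twin condition, $\kappa_M$ determines the rate of each MDP, with no loss in $R$.

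## 6 Conclusion, limitations and future work

A single efficient algorithm is within $\tilde O(\sqrt R)$ of optimal on every SSP and every symmetric class of costs, and this dependence on $R$ is the best possible.

Our bounds contain an additive term and several logarithms, including $\log N$, so they do not replace the dimension-free bound of [1]. For non-negative sparse costs, we prove tightness only under the twin condition. Our hard MDP has quasi-polynomial size, and we do not know whether the price of adaptation can be polynomial in $N$. Bandit feedback and unknown transitions are not covered.

## A Failure of adaptation: proof of Theorem 3.1

**The instance.** Let $\ell=\lceil\log_2n\rceil$, and let $\mathbb F$ be a field of prime order $p\in[4K^7,8K^7]$. Put
$$M=p^{2\ell},\qquad \delta=\frac{2\ell n}{p-2}\le K^{-5}.$$
Fix distinct points $b_1,\dots,b_n\in\{0,1\}^\ell$. Let $\chi_t$ be the multilinear polynomial that equals $1$ at $b_t$ and $0$ on the rest of $\{0,1\}^\ell$. Let $\mathcal G_t$ be the set of the $M$ curves $\gamma(X)=b_t+Xu+X^2v$ with $u,v\in\mathbb F^\ell$.

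- The states of layer $t\in[n]$ are the triples $(t,\gamma,y)$ with $\gamma\in\mathcal G_t$ and $y\in\mathbb F$.
- The only action at $s_0$ leads to $(1,\gamma,0)$, with $\gamma$ uniform in $\mathcal G_1$.
- The actions at $(t,\gamma,y)$ are the polynomials $a\in\mathbb F[X]$ of degree at most $2\ell$ with
$$a(0)\in\{0,1\},\qquad a(1)=y+a(0)\chi_t(\gamma(1)).\tag{7}$$
- If $t=n$, every action leads to $g$. Otherwise, draw $r$ uniformly from $\mathbb F\setminus\{0,1\}$, draw $\gamma'\in\mathcal G_{t+1}$ uniformly subject to $\gamma'(1)=\gamma(r)$, and move to $(t+1,\gamma',a(r))$.

Only $n$ transitions are random, so $R\le n+1$. Layer 2 has $2M^2$ pairs and no layer has more. This gives the stated bounds on $N$ and $M$.

The *coins* $\omega=(\gamma_1,r_1,\gamma_2,\dots,\gamma_n)$ do not depend on the actions. For $r\notin\{0,1\}$, the map $\gamma\mapsto(\gamma(1),\gamma(r))$ is a bijection from $\mathcal G_t$ to $\mathbb F^\ell\times\mathbb F^\ell$. It follows that each $\gamma_t$ is uniform, and that $\gamma_t$ and $\gamma_{t'}$ are independent when $|t-t'|\ge2$.

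**Trajectories rarely merge.** Run two deterministic stationary policies with the same coins. They *agree* in a layer if they use the same pair there. They *merge* if they disagree in one layer and agree in a later one. We claim that
$$\mathbb P(\text{the two policies merge})\le\delta.\tag{8}$$
By (7), the curve and the action determine $y$. So policies that disagree in layer $t$ use different polynomials. These polynomials are chosen before $r_t$ is drawn, and they coincide at $r_t$ with probability at most $2\ell/(p-2)$. A union bound over the layers proves (8).

**Honest policies and the classes.** For $w\in\{0,1\}^n$, let $f_t=\sum_{i\le t}w_i\chi_i$. The *honest* policy $\pi_w$ plays $f_t\circ\gamma$ at $(t,\gamma,y)$ when this action is available, and a fixed arbitrary action otherwise. By induction, along its own trajectory $y=f_{t-1}(\gamma(1))$, so the action is always available there. Its value at $0$ is $w_t$. Thus two honest policies agree as long as their words agree, and they disagree in the first layer where the words differ.

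Define the words $w^0=0^n$ and $w^t=w_1\cdots w_{t-1}\,1\,0^{n-t}$. Let $e_t$ be the indicator of the $M$ pairs that $\pi_{w^t}$ can use in layer $t$. It depends only on $w_1,\dots,w_{t-1}$. Set
$$\mathcal C^w=\{0,\pm e_1,\dots,\pm e_n\}.$$
For a deterministic stationary $\pi$, the quantity $\langle q_\pi,e_t\rangle$ is the probability that $\pi$ agrees with $\pi_{w^t}$ in layer $t$.

**Proof of (a).** Use $n$ phases of $\lfloor K/n\rfloor\ge K/(2n)$ episodes, and give any remaining episodes zero cost. In phase $t$, the costs are $\xi_ke_t$. Let $Z_t$ be the sum of the signs in this phase, and set $w_t=\mathbb I\{Z_t<0\}$. This sequence lies in $\mathcal C^w$ and does not depend on the learner, whose expected cost is zero.

If $w_t=1$, then $\langle q_{\pi_w},e_t\rangle=1$. Otherwise it is at most $\delta$, by (8). Comparing with $\pi_w$ gives
$$\mathbb E[\mathrm{Reg}_K]\ge\sum_t\mathbb E[(-Z_t)_+]-K\delta\ge\tfrac14\sqrt{nK}-1.$$
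Some realization of the signs attains this bound.

**Proof of (b).** For $0\le j\le n$, define $v^j\in\{0,1\}^n$ by setting $v^j_t=1$ exactly when $w^j$ and $w^t$ share their first $t$ letters. Then $v^j_t=0$ for $t>j$. By (8), $|\langle q_{\pi_{w^j}},e_t\rangle-v_t^j|\le\delta$.

Run any deterministic stationary $\pi$ alongside $\pi_{w^1},\dots,\pi_{w^n}$. Except with probability $n^2\delta$, no two of these policies merge. Let $j$ be the last layer in which $\pi$ agrees with $\pi_{w^j}$, with $j=0$ if there is none. If there is no merging, then $\pi$ agrees with $\pi_{w^j}$ in all layers up to $j$. So its total cost under $e_t$ is $v^j_t$, for every $t$.

Hence $(\langle q_\pi,e_t\rangle)_t$ is within $n^2\delta$, in each coordinate, of a convex combination of the $v^j$. On any sequence from $\mathcal C^w$, the best of $\pi_{w^0},\dots,\pi_{w^n}$ is therefore within $K(n^2+1)\delta\le1$ of optimal. Running Hedge over these $n+1$ policies proves (b).

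**Proof of (c).** Fix $c_1,\dots,c_K\in\mathcal C_M$. Costs at $s_0$ do not affect the Rademacher average, so we set them to zero.

Given the coins, call a pair in layer $t$ *marked* if its curve is $\gamma_t$ and some $c_k$ is non-zero on it. Let $Y$ be the number of marked pairs. Let $m_k$ be the number of layers $t$ in which $c_k$ is non-zero on some pair with curve $\gamma_t$. Uniformity of the curves gives $\mathbb EY\le K$ and $\mathbb Em_k\le1$. Independence of non-adjacent curves gives
$$\mathbb Em_k^2\le3\,\mathbb Em_k+(\mathbb Em_k)^2\le4.$$

Let $\pi_\xi$ be a deterministic stationary maximizer for $\sum_k\xi_kc_k$. Its *stem* is its trajectory cut after the last marked pair, and is empty if it visits none. The stem determines its total cost under every $c_k$.

Fix $\omega$ and a marked pair $x$. Let $\tau_x$ be a most likely stem ending at $x$, with probabilities taken over $\xi$. Let $\alpha_x$ be the probability that the stem ends at $x$, and let $\beta_x$ be the probability that it ends at $x$ but differs from $\tau_x$. For an independent copy $\xi'$, the stems of $\pi_\xi$ and $\pi_{\xi'}$ both end at $x$ and differ with probability at least
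$$\alpha_x^2-\alpha_x(\alpha_x-\beta_x)\ge\beta_x^2.$$
These events are disjoint for different $x$, and each implies merging. So (8) gives $\mathbb E_\omega\sum_x\beta_x^2\le\delta$. By Cauchy–Schwarz, $\mathbb E_\omega\sum_x\beta_x\le\sqrt{K\delta}$.

Thus, except with probability $\sqrt{K\delta}$, the stem lies in a list of at most $Y+1$ stems that depends only on $\omega$ and includes the empty one. On each listed stem, the total of $c_k$ is at most $m_k$ in absolute value. Applying (2) given $\omega$,
$$\mathbb E\max_q\sum_k\xi_k\langle q,c_k\rangle\le\mathbb E_\omega\sqrt{2\log(Y+1)\sum_km_k^2}+nK\sqrt{K\delta}\le\sqrt{8K\log(K+1)}+1.$$
The last step uses the Cauchy–Schwarz and Jensen inequalities. ∎

## B Mirror descent: proof of Lemma 4.2

All states are reachable, so $\mathcal U$ contains a strictly positive point and the iterates are strictly positive.

Fix $u\in\mathcal U$. We have $\eta_jz_k(x)\le1/2$, and $e^{-t-t^2}\le1-t$ on $[0,1/2]$. Therefore
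$$\mathsf D(u,v_{k+1})-\mathsf D(u,u_k)\le\sum_{x,j}u(x,j)\big(z_k(x)+\eta_jz_k(x)^2\big)-\langle q_k,z_k\rangle.$$
The Pythagorean inequality for Bregman projections gives $\mathsf D(u,u_k)\le\mathsf D(u,v_k)$.

Let $u$ place the whole mass $q(x)$ on one copy $j(x)$. We have $q(x)\le T$, and $\sum_{x,j}v_1(x,j)/\eta_j\le B$ because $2^J<4K$. Summing over $k$ yields
$$\sum_k\langle q_k-q,z_k\rangle\le B+\sum_xq(x)\Big(\frac L{\eta_{j(x)}}+\eta_{j(x)}\sigma(x)^2\Big).$$
Choose $\eta_{j(x)}$ to be the largest step size with $\eta_j\sigma(x)\le\sqrt L$. One exists, since $\eta_J\le1/(2KB)$. Either $j(x)=1$ or $2\eta_{j(x)}\sigma(x)>\sqrt L$. In both cases, the bracket is at most $3\sqrt L\,\sigma(x)+2BL$. Since $\|q\|_1\le T$, the lemma follows. ∎

## C Shortening episodes: proof of Lemma 4.6

Let $H=2^h$ be the smallest power of two that is at least $2T$, and put $\theta=1-1/H$.

**Step 1: equalizing the slip probabilities.** For each pair $x$, fix a most likely successor $\hat s(x)$. Let $n_x$ be the least positive integer with $\theta^{n_x}\le P(\hat s(x)|x)$. Then
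$$n_x\le1+H\log(S+1),\qquad \theta^{n_x}\ge P(\hat s(x)|x)-1/H.\tag{9}$$
For some distribution $P_x$, we can write $P(\cdot|x)=\theta^{n_x}\delta_{\hat s(x)}+(1-\theta^{n_x})P_x$.

Build a directed multigraph containing the states and $g$. For each $x=(s,a)$, add a path of $n_x$ edges from $s$ to $\hat s(x)$ through new vertices. Label its first edge $x$, and give all its edges the *jump law* $P_x$. Add an unlabeled loop at $g$ with jump law $\delta_g$.

A walker at a vertex chooses an outgoing edge. With probability $\theta$ it reaches the head of that edge, and otherwise it *jumps* according to the edge's law. This simulates $\mathcal M$ exactly, with one use of the edge labeled $x$ for each visit to $x$. In particular, for any walker strategy started at $s_0$, the expected counts of labeled edges satisfy the flow equations and lie in $\Delta$.

By (9), the expected number of jumps before reaching $g$ is at most $(R-1)+T/H\le R$ from an original state. From any other vertex it is at most $R+1$.

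**Step 2: binary search.** The states of $\mathcal M'$ are the vertices, with start $s_0$ and goal $g$, together with all triples $(u,v,j)$ such that $0\le j\le h$ and some walk of exactly $2^j$ edges leads from $u$ to $v$.

- At a vertex $u\ne g$, choose $v$ such that $(u,v,h)$ is a state. Move to $v$ with probability $\theta^H$, and to $(u,v,h)$ otherwise.
- At $(u,v,j)$ with $j\ge1$, choose $w$ such that $(u,w,j-1)$ and $(w,v,j-1)$ are states. Move to the first with probability $1/(1+\theta^{2^{j-1}})$, and to the second otherwise.
- At $(u,v,0)$, choose an edge from $u$ to $v$, and move according to its jump law.

By (9), this construction has polynomial size. Define $(\Phi q')(x)$ to be $H$ times the occupancy of the pair that chooses the edge labeled $x$.

**Proof of (i).** Call the passage of $\mathcal M'$ from one vertex to the next a *round*. By recursively expanding its midpoints, a deterministic stationary policy of $\mathcal M'$ assigns to each vertex a walk $e_1,\dots,e_H$. By induction on $j$, a triple selects the $i$-th edge of its walk with probability proportional to $\theta^{i-1}$. So a round selects $e_i$ with probability $\theta^{i-1}/H$, and it moves directly to the end of the walk with probability $\theta^H$.

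This is exactly the law of the first jump of a walker following $e_1,\dots,e_H$. That walker uses $e_i$ with probability $\theta^{i-1}$, which is $H$ times the probability of selecting it. Summing over rounds shows that $\Phi q'$ is the vector of expected labeled-edge counts of a walker strategy. So $\Phi q'\in\Delta$.

Conversely, a deterministic stationary policy $\pi$ of $\mathcal M$ defines a walk from every vertex. A policy of $\mathcal M'$ that announces the endpoints and midpoints of these walks is mapped to $q_\pi$. Both polytopes are the convex hulls of their deterministic stationary policies, so (i) follows once (ii) shows that hitting times are finite.

**Proof of (ii).** It suffices to consider deterministic stationary policies. Each round ends in a jump with probability $1-\theta^H\ge1/2$. The expected number of jumps is at most $R+2$, allowing for one on the loop at $g$. So the expected number of rounds is at most $2R+4$. Each round takes at most $h+2$ steps, and starting at a triple adds at most one partial round. Hitting times are therefore at most $(2R+5)(h+2)$.

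**Proof of (iii).** From a vertex, the expected total of $\Phi^\top c$ equals the expected cost of a walker strategy, so its absolute value is at most $T$. Starting at a triple adds at most one cost of size $H<4T$. Stakes are therefore at most $2(T+H)\le10T$. ∎

## D Dynamic programs: proof of Corollary 4.7

We use the depth reduction of [25]. In polynomial time, it converts a circuit of size $\mathsf s$ and degree $d$ into an equivalent circuit with fan-in two, size $\mathrm{poly}(\mathsf s,d)$ and depth $O(\log(2d)\log(2\mathsf sd))$. It uses no subtraction, so it preserves monotonicity.

Build an SSP whose states are the gates of positive degree in the new circuit, starting at the output gate.

- At a sum gate $f$, choose a child $f'$. Move to it with probability $\deg f'/\deg f$, and to $g$ otherwise.
- At a product gate $f$, move to each child $f'$ with probability $\deg f'/\deg f$.
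- At the $i$-th variable, pay $d\cdot c(i)$ and move to $g$.

Let $X_f$ be the set of exponent vectors at gate $f$. By induction, the achievable vectors of probabilities of reaching the variables from $f$ form the set $\mathrm{conv}(X_f)/\deg f$. So this SSP is exactly online linear optimization over $\mathrm{conv}(X)$. Its hitting time is at most the depth plus one, and its stakes are at most $2d$. The bound follows from (6) and (1).

To play a point of $X$ with the required mean, expand the circuit from its output, stopping at gates of degree zero. Take both children of each product gate, and sample one child of each sum gate using the current policy. The expansion has at most $d$ variable leaves, so it takes polynomial time. ∎

## E Non-negative costs: proof of Theorem 5.1

**Upper bound.** Apply Lemma 4.2 with $z_k=c_k$ and $B=1$. The average $m=\frac1K\sum_kc_k$ lies in $[0,1]^\Gamma$ and has $\|m\|_1\le M$. The best comparator $q$ minimizes $\langle q,m\rangle$. Since $\sigma(x)^2\le Km(x)$, we get $\langle q,\sigma\rangle\le\kappa_M\sqrt K$.

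**Lower bound.** Let $(m,q)$ attain $\kappa_M$. Within each family of twins, $q$ uses only the actions on which $m$ is smallest. We may therefore lower $m$ to its minimum on each family, which keeps $q$ optimal and leaves the objective unchanged.

Since $M$ is an integer, $m$ is the mean of a random $M$-sparse vector in $\{0,1\}^\Gamma$. In each episode, draw such a vector independently and erase each of its entries independently with probability $1/2$. The resulting cost has mean $m/2$, so every learner has expected total cost at least $K\langle q,m\rangle/2$.

For each pair $x$, fix a twin $x'$ and let $Z_x=\sum_k(c_k(x)-c_k(x'))$. Its terms are independent, have mean zero and lie in $[-1,1]$. Conditioning on the vectors before erasure shows that its variance $v_x$ is at least $Km(x)/2$. Also, $\mathbb EZ_x^4\le3v_x^2+v_x$. By Hölder's inequality,
$$\mathbb E[(Z_x)_+]=\tfrac12\mathbb E|Z_x|\ge\frac{v_x}{2\sqrt{3v_x+1}}\ge\frac{\sqrt{v_x}-1}4.$$

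In hindsight, move the mass $q(x)$ to $x'$ whenever $Z_x>0$. Twins have the same transitions, so the result lies in $\Delta$. Its expected total cost is $K\langle q,m\rangle/2-\sum_xq(x)\,\mathbb E[(Z_x)_+]$. Hence
$$\mathbb E[\mathrm{Reg}_K]\ge\frac14\sum_xq(x)\Big(\sqrt{Km(x)/2}-1\Big)\ge\frac{\kappa_M\sqrt K}6-T.\qquad∎$$
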